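# The Excess Risk of Pointwise Saddle-Point Objectives for AUC Optimization from Multiple Unlabeled Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

AUC can be optimized from $m$ unlabeled datasets when only the order of their class priors is known. U$^m$-AUC makes this efficient by replacing the pairwise risk with a pointwise saddle-point objective that has $m-1$ dual variables. We determine how accurate such a replacement can be. We consider all pointwise objectives that are concave in $d$ dual variables, with unrestricted primal variables. We measure the excess AUC risk of their population minimizers, in the worst case over distributions and model classes.

The optimal value is exactly $1/(2(d+1))$. For $d\ge7$, given a bound $\rho\le1/4$ on the best risk in the class, it is $\Theta(\rho\log(1/\rho)/d)$. If every model carries an unrestricted output head, it is $(1+O(1/d))/(3d^2)$. The lower bounds hold even when the priors are known, and the matching objectives use only their order. In contrast, the U$^m$-AUC objective with unrestricted heads has worst-case excess risk above $1/16$ for every $m$.

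## 1 Introduction

In U$^m$ learning, we observe $m$ unlabeled datasets that mix the same two classes in different proportions. Xie, Liu, and Li (2023) showed that the order of these proportions suffices for AUC optimization. Their argument has two parts. The first is statistical: the 0-1 ranking risk between the datasets has the same minimizers as the true AUC risk, in any model class. The second is computational. They reduce the problem to $m-1$ sub-problems and write each, under the square loss, as a saddle-point problem whose terms involve one instance at a time.

These two parts concern different objectives, so it is natural to ask how much of the consistency survives. One might hope to keep all of it by changing the loss, regrouping the datasets, or adding auxiliary variables. We show that no such change suffices while the objective remains pointwise and concave in finitely many dual variables. The number $d$ of these variables determines the best possible guarantee.

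Our contributions concern population minimizers, in the worst case over distributions and model classes.

- We prove that the optimal excess risk is **exactly $1/(2(d+1))$**, for every vector of priors. With the $m-1$ dual variables of U$^m$-AUC, this is $1/(2m)$. An objective that knows only the order of the priors attains it.
- We find the optimal excess risk in two more favorable settings. It is $\Theta(\rho\log(1/\rho)/d)$ when $d\ge7$ and the best risk is known to be at most $\rho\le1/4$. It is asymptotic to $1/(3d^2)$ when output heads are unrestricted. The order of the priors again suffices.
- We show that U$^m$-AUC is far from these limits. With unrestricted heads, its worst-case excess risk exceeds $1/16$ for every $m$, whereas three dual variables can guarantee $1/27$.

Section 2 defines the model. Section 3 states the optimal bounds, and Section 4 compares them with U$^m$-AUC. Section 5 discusses related works and Section 6 concludes. The proofs are in the Appendix.

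## 2 Preliminary

Let $P$ and $N$ be the class-conditional distributions. The $i$-th dataset has distribution
$$p_i=\pi_iP+(1-\pi_i)N,\qquad 1\ge\pi_1\ge\dots\ge\pi_m\ge0,\quad \pi_1>\pi_m .$$
Supervised learning is the case $\pi=(1,0)$. For independent $x\sim P$ and $x'\sim N$, the AUC risk of a score $f$ is
$$R(f)=\Pr[f(x)<f(x')]+\tfrac12\Pr[f(x)=f(x')].$$

**Definition 1.** A *pointwise objective with $d$ dual variables* is a functional
$$L(f)=\inf_{\theta\in\Theta}\ \sup_{\alpha\in\Omega}\ \sum_{i=1}^m\mathbb E_{x\sim p_i}H_i(f(x),\theta,\alpha).\tag{1}$$
Here $\Theta$ is any set, $\Omega\subseteq\mathbb R^d$ is nonempty and convex, and each $H_i$ is real-valued and concave in $\alpha$. We require $L(f)$ to be finite when $f$ takes finitely many values.

The definition does not ask $L$ to approximate any pairwise loss. The primal variable $\theta$ may contain whole functions, such as heads applied to $f(x)$. U$^m$-AUC is an example with $d=m-1$: its $\theta$ consists of the heads and the auxiliary means $a_k,b_k$.

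The *worst-case excess risk* of $L$ is
$$\mathcal E(L,\pi)=\lim_{\eta\downarrow0}\ \sup\big\{R(\hat f)-R(f):\ L(\hat f)\le L(f)+\eta\big\},$$
where the supremum is over $P,N$ and finite-valued $f,\hat f$. This is the best guarantee, valid for all classes of such scores, for an arbitrarily accurate minimizer of $L$. We also use two variants.

- $\mathcal E_\rho$ adds the condition $R(f)\le\rho$.
- $\mathcal E_{\rm head}$ replaces $R$ by $R^*(f)=\inf_\psi R(\psi\circ f)$. Here $f$ is a representation, and any measurable head $\psi$ may be placed on it.

Our upper bounds hold for all measurable scores. Our lower bounds hold with $\eta=0$ whenever the infimum in (1) is attained.

Fix weights $z_{ij}>0$ for $i<j$, and put
$$M=\frac1m\sum_ip_i,\qquad D=\sum_{i<j}z_{ij}(p_i-p_j)=:\sum_ic_ip_i .$$
Both are defined without the values of the priors. They satisfy
$$M=wP+(1-w)N,\qquad D=s(P-N),$$
where $w=\frac1m\sum_i\pi_i\in(0,1)$ and $s=\sum_{i<j}z_{ij}(\pi_i-\pi_j)>0$. We write $\mathbb E_D$ for integration against the signed measure $D$.

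To split ties, attach an independent uniform $\xi\in[0,1]$ to each instance. A *link* is a function $\psi:\mathbb R\times[0,1]\to[0,1]$ that is nondecreasing in the lexicographic order. We write $U=\psi(f(x),\xi)$. All expectations include $\xi$, which is integrated out inside $H_i$.

## 3 Pointwise Objectives: The Limits

### 3.1 Excess Risk for General Classes

Let $k=d+1$, and consider links with values in $\{0,1/k,\dots,1\}$. Define
$$J_1(f)=\sup_\psi\ \mathbb E_DU\quad\text{subject to}\quad M(U=j/k)=1/k,\ \ j=1,\dots,d.\tag{2}$$
The two extreme levels share the remaining mass $1/k$ freely. With one Lagrange multiplier per constraint, $L_1=-J_1$ has the form (1).

**Theorem 1 (Optimal excess risk).** *For every $d\ge0$ and every $\pi$, each pointwise objective $L$ with $d$ dual variables satisfies*
$$\mathcal E(L,\pi)\ \ge\ \frac1{2(d+1)}\ =\ \mathcal E(L_1,\pi).$$

The objective $L$ may be designed for $\pi$, while $L_1$ does not depend on $\pi$. Thus neither exact priors nor clean labels improve the guarantee. Sampling adds a term that does not depend on $d$.

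**Corollary 1 (Excess risk from samples).** *Let $\hat f$ maximize (2) over a class $\mathcal F$, with each $p_i$ replaced by its empirical distribution $\hat p_i$. Let $\Delta=\max_i\sup_{f\in\mathcal F,\,t}|\hat p_i(f>t)-p_i(f>t)|$. Then*
$$R(\hat f)-\inf_{\mathcal F}R\le\frac1{2(d+1)}+\frac{4m\|c\|_\infty}{s}\,\Delta .$$

### 3.2 Excess Risk for Accurate Classes

The hard instances for Theorem 1 have AUC near $1/2$. The obstruction persists when the class contains a nearly perfect score.

**Theorem 2 (Optimal excess risk at level $\rho$).** *Let $0<\rho\le1/4$. For every $d\ge0$ and every $\pi$, each pointwise objective with $d$ dual variables satisfies*
$$\mathcal E_\rho(L,\pi)\ge\frac{\rho\log_2(1/\rho)}{8(d+1)}.$$
*For $d\ge7$ there is such an objective $L_2$, depending on $\rho$ but not on $\pi$, with*
$$\mathcal E_\rho(L_2,\pi)\le\frac{220\,\rho\log_2(1/\rho)}{d+1}\qquad\text{for every }\pi .$$

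Hence $\Theta(\log(1/\rho))$ dual variables are necessary and sufficient to guarantee risk $O(\rho)$. In particular, no fixed objective of the form (1) achieves a constant-factor approximation to the best AUC risk.

For the upper bound, ranks must be controlled most precisely near the boundary between the classes. The location of this boundary depends on the unknown priors. The objective $L_2$ locates it by balancing two statistics, one on each side.

### 3.3 Excess Risk with Unrestricted Heads

In a deep model, the last layers can reshape the representation. Allowing arbitrary heads changes the rate.

**Theorem 3 (Optimal excess risk with heads).** *For every $d\ge0$ and every $\pi$, each pointwise objective with $d$ dual variables satisfies*
$$\mathcal E_{\rm head}(L,\pi)\ge\frac1{3(d+3)^2}.$$
*For $d\ge1$ there is such an objective $L_3$, strongly concave in $\alpha$ and independent of $\pi$, with*
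$$\mathcal E_{\rm head}(L_3,\pi)\le\frac1{3d^2}\qquad\text{for every }\pi.$$

The sharp constant $1/3$ comes from applying the Hobby–Rice theorem repeatedly. Each application halves the support of the score distribution while preserving the moments that certify the objective's value.

### 3.4 Scope of the Results

Concavity in $\alpha$ is the usual assumption of stochastic AUC solvers, and the lower bounds need it. To see this, let $\theta$ range over bounded measurable functions and $\alpha$ over $\mathbb R$. Take
$$H_1=\theta(\alpha)-\theta(t),\qquad H_m=-\mathbb I[t<\alpha]-\tfrac12\mathbb I[t=\alpha],$$
where $t$ is the score, and let the other $H_i$ vanish. With $F(\alpha)=-\mathbb E_{p_m}H_m$, expression (1) becomes
$$\inf_\theta\{\sup(\theta-F)-\mathbb E_{p_1}\theta(f)\}=-\mathbb E_{p_1}F(f).$$
This is minus the AUC between $p_1$ and $p_m$, so its minimizers have no excess risk.

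Our lower bounds use classes of two scores, and a particular class, such as all linear scores, may admit better guarantees. Methods that sort scores or sample pairs lie outside (1). Our upper bounds concern minimizers of objectives that are nonconvex in the primal variables, and we make no claim about the time needed to find them.

## 4 Comparison with U$^m$-AUC

The $k$-th sub-problem of U$^m$-AUC compares a mixture $p_{\le k}$ of the first $k$ datasets with a mixture $p_{>k}$ of the rest. The mixing weights are proportional to the dataset sizes. Its head $g=\psi_k\circ f$ minimizes
$$\operatorname{Var}_{p_{\le k}}g+\operatorname{Var}_{p_{>k}}g+(1-\delta)^2,\qquad \delta=\mathbb E_{p_{\le k}}g-\mathbb E_{p_{>k}}g.\tag{3}$$
The margin version uses $(\gamma-\delta)_+^2$, with $\gamma>0$, as the last term. For either version, let $L_{\rm sq}(f)$ be the average over $k$ of the minima over unrestricted heads. Define $q_k\in(0,1)$ by $\frac12(p_{\le k}+p_{>k})=q_kP+(1-q_k)N$, and let $\tau=\min_k4q_k(1-q_k)$.

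**Theorem 4 (Excess risk of U$^m$-AUC).** *Fix any $m$, $\pi$ and dataset sizes. For each statement below, there are $P,N$ and scores $f,\hat f$ that satisfy it, such that $L_{\rm sq}(\hat f)<L_{\rm sq}(f)$ and $R=R^*$ for both scores.*

1. *$R(\hat f)-R(f)>1/16$.*
2. *$R(\hat f)-R(f)\ge\frac12-2\sqrt{\pi_1}$, provided $\pi_1<1/16$.*
3. *$R(f)=\rho$ and $R(\hat f)=\tau\sqrt\rho/8$, for any given $0<\rho\le1/4$.*

The averaged output of U$^m$-AUC is a function of $\hat f$, so its risk is at least $R^*(\hat f)$. With the same number of dual variables, $L_3$ guarantees excess risk $1/(3(m-1)^2)$. For fixed priors and dataset sizes, $L_2$ with seven dual variables improves the risk $\Omega(\sqrt\rho)$ to $O(\rho\log(1/\rho))$.

## 5 Related Works

**Learning from unlabeled datasets.** Menon et al. (2015) showed that mutual contamination changes AUC by an increasing affine map. Charoenphakdee, Lee, and Sugiyama (2019) extended this to symmetric losses. Lu et al. (2021) studied U$^m$ classification with known priors. The setting we use, with ordered priors and a pointwise objective, is that of Xie, Liu, and Li (2023).

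**AUC optimization.** The saddle-point form of the square loss is due to Ying, Wen, and Lyu (2016). Liu et al. (2020) and Yuan et al. (2021) developed it for deep models; see the survey of Yang and Ying (2022). Calders and Jaroszewicz (2007) avoid pairs through polynomial approximation, and Lyu and Ying (2018) through a rank-based univariate bound. The consistency theory of Gao and Zhou (2015) compares with the best measurable score, whereas we compare with the best score in a class.

The closest construction to (2) is that of Eban et al. (2017). They approximate the area under a curve by a Riemann sum at fixed anchors, with one multiplier per anchor. We place the anchors at pooled quantiles and let the grid slide, which removes the need for labels and gives the optimal constant. We know of no earlier lower bound that covers all objectives of the form (1).

**Approximation tools.** The order $d^{-2}$ for piecewise linear approximation of smooth optimal ROC curves appears in Clémençon and Vayatis (2010). Averaging over a shifted grid goes back to Sas (1939). The main content of Theorem 3 is therefore its lower bound. Our lower bounds use Fenchel duality, Carathéodory-type sparsification, and the theorem of Hobby and Rice (1965). Repeated halving is a standard idea in discrepancy theory.

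## 6 Conclusion

We determined the worst-case excess AUC risk of pointwise objectives that are concave in $d$ dual variables. The answer is exact for general classes, tight up to constants for accurate classes when $d\ge7$, and asymptotically exact with unrestricted heads. In each case the order of the priors is enough to reach the optimum. The U$^m$-AUC objective can thus be improved substantially at the same dual dimension, but no objective of this form is consistent in every class.

## Appendix

### A Two Tools

**Ranks.** Given $f$, let $V=M(f<f(x))+\xi\,M(f=f(x))$. This variable is given by a link and is uniform under $M$. Expanding $M$ gives
$$\mathbb E_PV=\tfrac w2+(1-w)(1-R(f)),\qquad \mathbb E_NV=wR(f)+\tfrac{1-w}2 .$$
Therefore
$$\mathbb E_DV=s\big(\tfrac12-R(f)\big).\tag{4}$$
Since $V$ is the $M$-mass lexicographically below $(f(x),\xi)$, every link satisfies
$$M(U<u)\le V\le M(U\le u)\qquad\text{on }\{U=u\}.\tag{5}$$
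Statements that hold $M$-almost surely also hold under $P$ and $N$, because $0<w<1$.

**Supporting moments.** The quantities $L$, $R$ and $R^*$ depend only on the two class-conditional laws of the score. Let $(P_j,N_j)$ be finitely many pairs of finitely supported nonnegative measures on $\mathbb R$. Call $\nu\ge0$ *admissible* if $P_\nu=\sum\nu_jP_j$ and $N_\nu=\sum\nu_jN_j$ are probability laws, and write $L(\nu)$, $R(\nu)$, $R^*(\nu)$ accordingly.

Any two admissible vectors $\mu,\nu$ occur in a single problem. Take $P=P_\mu\otimes P_\nu$ and $N=N_\mu\otimes N_\nu$, and let $f,\hat f$ be the two coordinates.

**Lemma 1.** *Let $\mu$ be admissible with positive entries, and let $\eta>0$. There are $y_j\in\mathbb R^d$ and $\beta_j\in\mathbb R$ such that $L(\nu)\le L(\mu)+\eta$ for every admissible $\nu$ with*
$$\textstyle\sum_j\nu_jy_j=\sum_j\mu_jy_j,\qquad\sum_j\nu_j\beta_j\le\sum_j\mu_j\beta_j .$$
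*If all $P_j,N_j$ are probability laws, some such $\nu$ has at most $d+1$ nonzero entries.*

*Proof.* Choose $\theta$ within $\eta$ of the infimum defining $L(\mu)$. The functions
$$G_j(\alpha)=\sum_i\int H_i(t,\theta,\alpha)\,d\big(\pi_iP_j+(1-\pi_i)N_j\big)(t)$$
are finite and concave on $\Omega$, and $\sup_\Omega\sum_j\mu_jG_j\le L(\mu)+\eta$.

We use Theorem 16.4 of Rockafellar (1970). If proper convex functions $F_j$ have domains whose relative interiors share a point, then their conjugates satisfy
$$\textstyle(\sum_jF_j)^*(0)=\min\{\sum_jF_j^*(x_j):\sum_jx_j=0\}.$$
Apply this to $F_j=-\mu_jG_j$ on $\Omega$, extended by $+\infty$. For a minimizer $(x_j)$, put $y_j=x_j/\mu_j$ and $\beta_j=F_j^*(x_j)/\mu_j$. These are finite, and
$$\textstyle\sum_j\mu_jy_j=0,\qquad\sum_j\mu_j\beta_j\le L(\mu)+\eta,\qquad G_j(\alpha)\le\beta_j-\langle y_j,\alpha\rangle\ \text{ on }\Omega .$$
Multiplying the last inequality by $\nu_j$ and summing proves the first claim.

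For the second, minimize $\sum\nu_j\beta_j$ over the polytope $\{\nu\ge0:\sum\nu_j=1,\ \sum\nu_jy_j=0\}$, which contains $\mu$. The minimum is attained at a vertex, and a vertex has at most $d+1$ nonzero entries. ∎

### B Lower Bounds in Theorems 1 and 2

Fix integers $K,n\ge1$ and a number $0<b\le2^{1-K}$. There are $Kn$ components, and component $j$ has level $l_j=\lceil j/n\rceil$.

- $P_j$ puts mass $2^{l_j-K}$ at $2j$, and the rest at $2Kn+2$.
- $N_j$ puts mass $b\,2^{K-l_j}$ at $2j+1$, and the rest at $0$.

The only misranked pairs consist of a positive at $2j$ and a negative at $2j'+1$ with $j\le j'$. There are no ties between the classes. Hence, for every probability vector $\nu$,
$$R(\nu)=b\sum_{j\le j'}\nu_j\nu_{j'}2^{l_j-l_{j'}}=\frac b2\Big(\sum_j\nu_j^2+\Gamma(\nu)\Big),\qquad\Gamma(\nu)=\sum_{j,j'}\nu_j\nu_{j'}2^{-|l_j-l_{j'}|}.$$
The quantity $\Gamma$ depends only on the total weight of each level. Let $\mu$ minimize $\Gamma$ and be constant within each level. Then $\sum\mu_j^2\le1/n$, and comparison with the uniform vector gives $\Gamma(\mu)\le3/K$.

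Discard the components with $\mu_j=0$. For any $\eta>0$, Lemma 1 gives $\nu$ with $L(\nu)\le L(\mu)+\eta$ and at most $d+1$ nonzero entries. Since $\sum\nu_j^2\ge1/(d+1)$ and $\Gamma(\nu)\ge\Gamma(\mu)$,
$$R(\nu)-R(\mu)\ge\frac b2\Big(\frac1{d+1}-\frac1n\Big).$$

For Theorem 1, take $K=b=1$ and let $n\to\infty$.

For Theorem 2, take $K=\lceil\frac12\log_2(1/\rho)\rceil$ and $b=\rho K/2$. Then $\rho<4^{1-K}$, so $b\le2K4^{-K}\le2^{1-K}$. For $n\ge K$ we have $R(\mu)\le2b/K=\rho$. Letting $n\to\infty$ gives $\mathcal E_\rho\ge\rho K/(4(d+1))$, which implies the claim. ∎

### C Upper Bound in Theorem 1, and Corollary 1

For a feasible link in (2), put $h=kM(U=1)\in[0,1]$. Then $M(U<j/k)=(j-h)/k$ for $1\le j\le k$. By (5), almost surely
$$U=U_h:=\lfloor kV+h\rfloor/k .$$
Conversely, every $U_h$, truncated at 1, is feasible. Since $\int_0^1U_h\,dh=V$, we get $J_1(f)\ge\mathbb E_DV$.

For the other direction, write $U_h=V+(h-Z)/k$, where $Z$ is the fractional part of $kV+h$. The variable $Z$ is uniform under $M$. Its density is therefore at most $1/w$ under $P$ and at most $1/(1-w)$ under $N$. It follows that $\mathbb E_PZ\ge w/2$ and $\mathbb E_NZ\le1-(1-w)/2$, so
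$$\mathbb E_D(U_h-V)=\frac sk(\mathbb E_NZ-\mathbb E_PZ)\le\frac s{2k}.$$
Together with (4), this gives
$$\frac12-R(f)\le\frac{J_1(f)}s\le\frac12-R(f)+\frac1{2k}.\tag{6}$$
Thus $L_1(\hat f)\le L_1(f)+\eta$ implies $R(\hat f)-R(f)\le\frac1{2k}+\frac\eta s$. This completes Theorem 1. ∎

For Corollary 1, fix $f\in\mathcal F$. In both the empirical and the population problem, every $h\in[0,1]$ is feasible. Take a feasible link for each problem with the same $h$, and let $\hat E_j$ and $E_j$ be their events $\{U\ge j/k\}$. The objective values are $\frac1k\sum_{j=1}^k\hat D(\hat E_j)$ and $\frac1k\sum_{j=1}^kD(E_j)$, and $\hat M(\hat E_j)=M(E_j)$.

These events are lexicographic upper sets. After integrating out $\xi$, a nontrivial upper set is a convex combination of $\{f>t\}$ and $\{f\ge t\}$. Its probabilities under $\hat p_i$ and $p_i$ therefore differ by at most $\Delta$. Upper sets are nested, so $M(\hat E_j\triangle E_j)\le\Delta$. Hence
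$$|\hat D(\hat E_j)-D(E_j)|\le\|c\|_1\Delta+m\|c\|_\infty\Delta\le2m\|c\|_\infty\Delta .$$
The same bound holds for $|\hat J_1(f)-J_1(f)|$, and (6) finishes the proof. ∎

### D Upper Bound in Theorem 2

**The objective.** Let $k=\lfloor(d-3)/4\rfloor$, so that $k\ge(d+1)/11$. Define
$$\kappa=\frac{\ln(1+1/\rho)}k,\qquad g_j=\rho(e^{j\kappa}-1),\qquad I_j=(g_{j-1},g_j].$$
The intervals $I_1,\dots,I_k$ partition $(0,1]$, and each has length at most $(1+\rho)\kappa$.

The primal variables are a link and a pivot $v\in(0,1)$. Put
$$A=\frac{(U-v)_+}{1-v},\qquad B=\frac{(v-U)_+}{v}.$$
Impose the following $2k+1$ constraints, where $1\le j\le k$:
$$\mathbb E_MA=\frac{1-v}2,\qquad M(A\in I_j)=(1-v)|I_j|,\qquad\mathbb E_M\frac{\mathbb I[A\in I_j]}{A+\rho}=(1-v)\kappa .\tag{7}$$
Impose the same constraints with $(B,v)$ in place of $(A,1-v)$. Let $-L_2(f)$ be the supremum of $\min\{\mathbb E_DA,-\mathbb E_DB\}$ over feasible choices.

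The constraints use $4k+2$ multipliers, and the minimum uses one dual variable in $[0,1]$. All enter affinely, so $L_2$ has the form (1) with at most $d$ dual variables. Write $T_1=\mathbb E_DA/s$ and $T_2=-\mathbb E_DB/s$.

**Step 1: an accurate score has a large value.** The choice $U=V$ is feasible for every $v$. For this choice $T_1,T_2$ are continuous in $v$, and (4) gives $(1-v)T_1+vT_2=\frac12-R(f)$.

Suppose $R(f)\le\rho$. The pair $(T_1,T_2)$ tends to $(\frac12-R(f),0)$ as $v\to0$, and to $(0,\frac12-R(f))$ as $v\to1$. So $T_1=T_2$ for some $v$, and $-L_2(f)/s\ge\frac12-R(f)$.

Now let $L_2(\hat f)\le L_2(f)+\eta$, with $\eta$ so small that $r:=R(f)+2\eta/s\le3\rho/2$. Then $\hat f$ has a feasible link and pivot with $T_1,T_2\ge\frac12-r$. From here on, all variables refer to this choice.

**Step 2: the pivot is near the class boundary.** We have $D/s=(M-N)/w=(P-M)/(1-w)$. Therefore
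$$\mathbb E_NA=\frac{1-v}2-wT_1,\qquad\mathbb E_PB=\frac v2-(1-w)T_2 .$$
Both quantities are nonnegative, which yields
$$\mathbb E_NA+\mathbb E_PB\le r,\qquad1-v\le w+3\rho,\qquad v\le1-w+3\rho.\tag{8}$$

**Step 3: the link is close to the rank.** Let $A^*=(V-v)_+/(1-v)$ and $B^*=(v-V)_+/v$. By (7), $M(U\le v)=v$, so (5) shows that $A=0$ implies $A^*=0$. On $\{A=a\}$ with $a\in I_j$, (5) and (7) give
$$g_{j-1}\le A^*\le g_{j-1}+\frac{M(g_{j-1}<A\le a)}{1-v}\le g_{j-1}+\kappa(a+\rho).$$
The last step is Markov's inequality, applied to the third constraint in (7). Consequently
$$A^*-A\le\kappa(A+\rho),\qquad|A^*-A|\le(1+\rho)\kappa.\tag{9}$$
Reversing the order gives the same bounds for $B^*-B$.

**Step 4: the risk.** Since $V=v+(1-v)A^*-vB^*$, identity (4) gives
$$R(\hat f)-r\le(1-v)\frac{\mathbb E_D(A-A^*)}s+v\,\frac{\mathbb E_D(B^*-B)}s .$$
Consider the first term. If $w\ge\rho$, use $\mathbb E_MA=\mathbb E_MA^*$ to write it as $\frac{1-v}w\,\mathbb E_N(A^*-A)$. By (8) and (9), this is at most $4\kappa(r+\rho)\le10\kappa\rho$. If $w<\rho$, then $1-v\le4\rho$, and (9) bounds the term by $4\rho\cdot2(1+\rho)\kappa\le10\kappa\rho$.

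The second term is handled in the same way, with $(v,1-w,P)$ in place of $(1-v,w,N)$. Hence
$$R(\hat f)-R(f)\le20\kappa\rho+2\eta/s .$$
Since $\ln(1+1/\rho)\le\log_2(1/\rho)$ for $\rho\le1/4$, the theorem follows. ∎

### E Proof of Theorem 3

Let $Y\in[0,1]$ be the posterior probability of the positive class given $f(x)$, under the balanced mixture $(P+N)/2$. For any head $g$, possibly randomized, take two independent draws $(Y,g)$ and $(Y',g')$ from this mixture. Symmetrization gives
$$\tfrac12-R(g)=2\,\mathbb E[Y(1-Y')\operatorname{sign}(g-g')]=\mathbb E[(Y-Y')\operatorname{sign}(g-g')].\tag{10}$$
Thus $R^*(f)=\frac12-\mathbb E|Y-Y'|$, and randomized heads do no better. For a law $\nu$ on $[0,1]$ with distribution function $F$, write
$$G(\nu)=\iint|t-t'|\,d\nu\,d\nu=2\int_0^1F(1-F)\,dt .$$

**Lemma 2.** *Let $\varphi_1\equiv1,\varphi_2,\dots,\varphi_K$ be bounded measurable functions on $[0,1]$. For every integer $l\ge0$, some probability law $\nu_l$ gives each $\varphi_j$ the same integral as Lebesgue measure does, and satisfies*
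$$G(\nu_l)\le\frac13-\frac{1-2^{-l}}{3K^2}.$$

*Proof.* We construct $\nu_l$ with density $2^l$ on a finite union of intervals and $0$ elsewhere. Start with Lebesgue measure $\nu_0$, for which $G=1/3$.

The Hobby–Rice theorem states that for any $K$ integrable functions on $[0,1]$, some $\sigma:[0,1]\to\{\pm1\}$ with at most $K$ sign changes is orthogonal to all of them. So we can choose $\sigma$ with $\int\sigma\varphi_j\,d\nu_l=0$ for every $j$. Both measures $\nu^\pm=(1\pm\sigma)\nu_l$ have the required integrals, and have density $2^{l+1}$ on their supports. With $W(t)=\int_0^t\sigma\,d\nu_l$,
$$\frac{G(\nu^+)+G(\nu^-)}2=G(\nu_l)-2\int_0^1W^2dt\le G(\nu_l)-2^{1-l}\int W^2\,d\nu_l .$$

Change variables to $u=\nu_l([0,t])$. As a function of $u\in[0,1]$, $W$ has slopes $\pm1$ and vanishes at both ends. It has $K+1$ linear pieces, of lengths $a_0,\dots,a_K\ge0$. An end piece of length $a$ contributes $a^3/3=\frac12(2a)^3/12$ to $\int W^2du$. An interior piece contributes at least $a^3/12$.

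Apply Jensen's inequality to the numbers $2a_0,a_1,\dots,a_{K-1},2a_K$ with weights $\frac12,1,\dots,1,\frac12$. The weights sum to $K$, and the weighted sum of the numbers is 1. Therefore $\int W^2du\ge1/(12K^2)$.

One of $\nu^\pm$ thus lowers $G$ by at least $2^{-l}/(6K^2)$. Take it as $\nu_{l+1}$, and sum the decrements. ∎

**Lower bound.** Divide $[0,1]$ into $n$ equal cells with midpoints $t_j$. Let $P_j$ and $N_j$ be point masses at $t_j$, of sizes $2t_j$ and $2(1-t_j)$. Every probability vector $\nu$ with $\sum\nu_jt_j=\frac12$ is admissible. Its posterior equals its score, so $R^*(\nu)=\frac12-G(\nu)$.

Apply Lemma 1 to the uniform vector $\mu$. Regard $1$, $t_j$, $\beta_j$ and the $d$ coordinates of $y_j$ as $K=d+3$ step functions on $[0,1]$. Apply Lemma 2 to these functions, and let $\nu$ be the vector of cell masses of $\nu_l$. Then $\nu$ is admissible and $L(\nu)\le L(\mu)+\eta$.

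Moving mass to the midpoints changes $G$ by at most $1/n$. Hence
$$R^*(\nu)-R^*(\mu)\ge\frac{1-2^{-l}}{3(d+3)^2}-\frac2n .$$
Let $l,n\to\infty$.

**Upper bound.** Consider measurable heads $g=\psi(f(x),\xi)$ with values in $\{0,\dots,d\}$, not necessarily monotone. For $1\le j\le d$, put
$$\delta_j=D(g\ge j),\qquad e_j=\tfrac12M(g\in\{j-1,j\}).$$
The mid-rank $M(g<j)+\frac12M(g=j)$ increases by $e_j$ from level $j-1$ to level $j$. So (4), applied to $g$, gives $s(\frac12-R(g))=\sum_j\delta_je_j$. Define
$$L_3(f)=\inf_{\psi,\ b\in\mathbb R^d}\ \sup_{\alpha\in\mathbb R^d}\ \sum_{j=1}^d\big[\alpha_j(\delta_j-e_j)-\alpha_j^2+b_j^2-b_j(\delta_j+e_j)\big].$$
This has the form (1) and is strongly concave in $\alpha$. Optimizing $\alpha$ and $b$ leaves $-\sum_j\delta_je_j$. Thus $L_3(f)=s(R_d(f)-\frac12)$, where $R_d(f)$ is the infimum of the risk over these heads. It suffices to show that
$$R^*(f)\le R_d(f)\le R^*(f)+\frac1{3d^2}.$$

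The first inequality follows from (10). For the second, let $S$ be the randomized rank of $Y$ under the balanced mixture. Then $S$ is uniform and $Y=Q(S)$ almost surely, for a nondecreasing $Q:[0,1]\to[0,1]$.

Take $g_h=\lfloor dS+h\rfloor$ with $h$ uniform on $[0,1)$. By (10), $R(g_h)-R^*(f)=\mathbb E\big[|Y-Y'|\,\mathbb I[g_h=g_h']\big]$. Two ranks at distance $t$ receive the same level with probability $(1-d\cdot t)_+$ over $h$. The average over $h$ is therefore
$$2\int_0^{1/d}(1-d\cdot t)\int_0^{1-t}\big(Q(u+t)-Q(u)\big)\,\mathrm du\,\mathrm dt\ \le\ 2\int_0^{1/d}(1-d\cdot t)\,t\,\mathrm dt=\frac1{3d^2}.$$
Here the inner integral equals $\int_{1-t}^1Q-\int_0^tQ\le t$. Some $h$ does at least as well as the average. ∎

### F Proof of Theorem 4

Fix a sub-problem. Write $q=q_k$ and $p_{\le k}-p_{>k}=a(P-N)$, where $a>0$. For a finite-valued score, let
$$\chi=\sum_t\frac{(P(f=t)-N(f=t))^2}{qP(f=t)+(1-q)N(f=t)} .$$
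The two variances in (3) sum to $2\operatorname{Var}_{qP+(1-q)N}g-\delta^2/2$. By Cauchy–Schwarz, the minimum of this sum for given $\delta$ is $C\delta^2$, where $C=2/(a^2\chi)-\frac12\ge0$. The minimum of (3) is then $C/(1+C)$, or $\gamma^2C/(1+C)$ in the margin version. Both are strictly decreasing in $\chi$.

Consider two scores. The *erasure score* outputs the label $\pm1$ with probability $e$, and $0$ otherwise. The *flip score* outputs the label with probability $(1+b)/2$, and its opposite otherwise. For $e,b\in(0,1)$, both satisfy $R=R^*$, and direct calculation gives:

| Score | $R$ | $1/\chi-q(1-q)$ |
|---|---|---|
| erasure | $(1-e)^2/2$ | $q(1-q)(1-e)/e$ |
| flip | $(1-b)/2$ | $(1-b^2)/(4b^2)$ |

So the sub-problem strictly prefers erasure when
$$4q(1-q)\,\frac{1-e}e<\frac{1-b^2}{b^2},\tag{11}$$
and strictly prefers flip when the inequality is reversed.

1. Take $b=1/4$ and $e=0.064$. The left side of (11) is at most $14.625$ for every $q$, and the right side is $15$. The risks differ by $0.438048-0.375>1/16$.
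2. Take $e=\sqrt{\pi_1}$ and $b=1-2\sqrt{\pi_1}$. Since $q\le\pi_1$, the left side is below $4\sqrt{\pi_1}=2(1-b)\le(1-b^2)/b^2$. The risks differ by at least $\frac12-2\sqrt{\pi_1}$.
3. Take $1-e=\sqrt{2\rho}$ and $(1-b)/2=\varepsilon:=\tau\sqrt\rho/8\le1/16$. The right side is at most $4\varepsilon/(7/8)^2<\tau\sqrt\rho$, while the left side is at least $\tau\sqrt{2\rho}$. The flip score is preferred, and the two risks are $\varepsilon$ and $\rho$.

In each case all sub-problems strictly prefer the same score, so $L_{\rm sq}$ does too. ∎
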